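\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\emm}{\mathrm{e}}
\newcommand{\var}{\mathrm{var}}

\title{Learning the Hard-SAT Model with One Sample: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hard-SAT model, a satisfying assignment of a $k$-SAT formula with $n$
variables and maximum degree $d$ is drawn at random, each true variable
contributing a factor $\emm^{\beta}$ to its weight. Galanis, Kalavasis and
Kandiros (SODA 2024) proved that $\beta\in[-B,B]$ can be estimated from one
sample, in linear time and with error $O(1/\sqrt n)$, when
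$k\gtrsim 6.45\log(dk)/\log(1+\emm^{-B})$, and that estimation can be
impossible when $k\lesssim\log d$.

We give a short proof of their theorem that quotes only Hoeffding's inequality.
The estimator is the empirical log-odds of the flippable variables in one
independent set. There are many such variables because a forced variable costs
more probability mass than the solution space can lose per variable, and the
latter loss is bounded by a Rosenfeld-style induction of a few lines. The proof
uses no pseudo-likelihood analysis, marking, coupling or distributional local
lemma. It covers the whole range $\emm dk\le(1+\emm^{-B})^k$ recently obtained
by Galanis, Goldberg and Zhang.
\end{abstract}

\section{Introduction}

A Markov Random Field specifies a high-dimensional distribution through local
interactions along the edges of a graph or hypergraph. Often only one
configuration of the field can be observed, and the parameters have to be
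learned from it. Chatterjee~\cite{Cha07} showed that, for the Ising model, one
sample is enough under mild conditions. His method, which bounds two derivatives
of the pseudo-likelihood, has become the standard approach to such problems.

Hard constraints create a new obstacle, since they may leave the sample with too
little randomness to reveal the parameter. Galanis, Kalavasis and
Kandiros~\cite{GKK24} studied when this happens for $k$-SAT and for graph
colorings. This paper gives a simpler proof of their main theorem, the one for
$k$-SAT \cite[Theorem~1]{GKK24}.

\subsection{Results for $k$-SAT}

We write $\Phi=\Phi_{n,k,d}$ for a CNF formula on the variables $[n]$ in which
each clause involves exactly $k$ variables and each variable occurs in at most
$d$ clauses.\footnote{A clause containing a variable and its negation is always
satisfied, and we assume that such clauses have been deleted.} Let
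$\Omega\subseteq\{0,1\}^n$ be its set of satisfying assignments, with $1$
standing for true. For $\beta\in\mathbb R$, the \emph{hard-SAT} distribution is
\[
\Pr_{\Phi,\beta}[\sigma]\ \propto\ \emm^{\beta(\sigma_1+\dots+\sigma_n)},
\qquad\sigma\in\Omega .
\]
The learner knows $\Phi$ and a bound $B$ on the unknown parameter $\beta^*$, and
sees one sample from $\Pr_{\Phi,\beta^*}$. We regard $d,k,B$ as constants, and
$\log$ denotes the logarithm to base $2$.

\begin{theorem}[Parameter Estimation for Hard-SAT]\label{t:main}
Let $d,k\ge3$ be integers.
\begin{itemize}
\item If $k\le\log d-1$, then for every $n\ge k$ some formula $\Phi_{n,k,d}$ has
exactly one satisfying assignment. A sample from this formula carries no
information about $\beta^*$.
\item Let $B>0$ and suppose that
\begin{equation}\label{eq:regime}
k\ \ge\ \frac{\log(dk)+\log\emm}{\log(1+\emm^{-B})}.
\end{equation}
There is a linear-time algorithm that maps a formula $\Phi=\Phi_{n,k,d}$ and an
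assignment $\sigma\in\Omega$ to a number $\hat\beta_\sigma$ such that, for all
$|\beta^*|\le B$ and all $\epsilon\in(0,1)$,
\[
\Pr_{\Phi,\beta^*}\left[\,\big|\hat\beta_\sigma-\beta^*\big|\le
6k\emm^{B}\sqrt{\frac{d\ln(3/\epsilon)}{n}}\,\right]\ \ge\ 1-\epsilon .
\]
\end{itemize}
\end{theorem}

Theorem~\ref{t:main} contains both parts of \cite[Theorem~1]{GKK24}. The
impossibility condition there, $k\le\log d-\log k+\Theta(1)$, comes from a
construction with $d=(k+1)2^{k-1}$, which is at least $2^{k+1}$ for $k\ge3$. The
estimator there requires \eqref{eq:regime} with the larger numerator
$6.45\log(dk)+\Theta(1)$. The range \eqref{eq:regime} and the sub-Gaussian
dependence on $\epsilon$ were first obtained by Galanis, Goldberg and
Zhang~\cite{GGZ}; our contribution is the proof. We define the estimator in
Section~\ref{sec:overview} and analyze it in Section~\ref{sec:proof}. The
impossibility part is proved in Appendix~\ref{sec:nonid}.

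\subsection{Related Work}

\paragraph{Single-Sample Estimation under Hard Constraints.}
Bhattacharya and Ramanan~\cite{BR21} analyzed the maximum pseudo-likelihood
estimator for the hardcore model and for $H$-colorings. For $k$-SAT, the analysis
in~\cite{GKK24} bounds the first derivative by exchangeable pairs. The second
derivative is proportional to the number of flippable variables, and this number
is bounded using Moitra's marking~\cite{Moi19}, the distributional form of the
Lov\'asz Local Lemma~\cite{HSS11,GJL19}, and a coupling with independent
variables. Chauhan and Panageas~\cite{CP25} extend this approach to Ising models
truncated by a formula.

The simplest earlier proof that we know is in the December 2026 revision
of~\cite{GGZ}. It also analyzes the two derivatives. For the first, it partitions
the variables into independent sets and applies Hoeffding's inequality to each.
For the second, it selects variables that are far apart and takes a union bound
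over subsets of them and over clauses witnessing that they are not flippable.
Each term of the union bound is estimated by quoting the distributional local
lemma.

Our proof shares with~\cite{GGZ} the observation that flippable variables in an
independent set are conditionally independent. It needs no objective function,
no separated set and no enumeration of witnesses. One independent set serves both
to define the estimator and to count flippable variables, and the local lemma is
replaced by a short induction, which we give in full.

\paragraph{Coding Estimators and Counting Arguments.}
Estimating from an independent set, conditionally on the remaining sites, is
Besag's coding method~\cite{Bes74}. With many samples, flippable coordinates are
used to learn truncated product distributions in~\cite{FKT20,CP26}. The induction
in Lemma~\ref{l:count} is the counting method of Rosenfeld~\cite{Ros20}. Wanless
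and Wood \cite[Section~3.7]{WW22} applied it to $k$-SAT, and our lemma is their
argument with a biased product measure in place of the uniform one. The deletion
step in Lemma~\ref{l:many} adapts an idea from graph coloring: Hurley and
Pirot~\cite{HP21,HP23} (see also Martinsson~\cite{Mar21}) show that vertices
rarely have few available colors by comparing the numbers of colorings before and
after deleting them. The principle that solutions with many forced variables have
small total weight also underlies the satisfiability coding lemma~\cite{PPZ99}.
What we add is that this comparison, applied to the whole coding set at once,
suffices for single-sample learning throughout the range \eqref{eq:regime}.

\section{Overview: the Coding Estimator}\label{sec:overview}

Let
\[
\theta=\frac{\emm^{\beta^*}}{1+\emm^{\beta^*}}
\qquad\text{and}\qquad
p=\frac{\emm^{B}}{1+\emm^{B}},
\]
so that $\theta\in[1-p,p]$ and $\beta^*=\ln\frac{\theta}{1-\theta}$. Let $\mu$ be
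the product measure on $\{0,1\}^n$ with Bernoulli$(\theta)$ coordinates. Then
$\Pr_{\Phi,\beta^*}=\mu(\,\cdot\mid\Omega)$, and under $\mu$ a variable takes any
prescribed value with probability at most $p$. In this notation,
\eqref{eq:regime} reads
\begin{equation}\label{eq:p}
\emm\,dk\,p^k\le1 .
\end{equation}

A set of variables is \emph{independent} if no clause contains two of them.
Choose greedily, without looking at the sample, a maximal independent set $I$,
and put $m=|I|$ and $J=[n]\setminus I$. Each variable shares a clause with at
most $d(k-1)\le dk-1$ others, so $m\ge n/(dk)$. For $\tau\in\{0,1\}^J$, let
\[
F(\tau)=\{v\in I:\ \text{every clause containing $v$ is already satisfied by
$\tau$}\}.
\]
For $\sigma\in\Omega$ with restriction $\sigma_J$, the set $F(\sigma_J)$ consists
of the variables of $I$ that are \emph{flippable}, meaning that changing their
value leaves $\Phi$ satisfied.

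\begin{definition}\label{def:est}
Let $\hat\theta_\sigma$ be the fraction of the variables in $F(\sigma_J)$ that
are true in $\sigma$, or $1/2$ if $F(\sigma_J)$ is empty. The \emph{coding
estimate} is $\hat\beta_\sigma=\ln\frac{x}{1-x}$, where $x$ is the point of
$[1-p,p]$ nearest to $\hat\theta_\sigma$.
\end{definition}

Two properties reduce the problem to estimating the bias of a coin:
\begin{itemize}
\item[(i)] given $\sigma_J$, the variables in $F(\sigma_J)$ are independent
Bernoulli$(\theta)$;
\item[(ii)] $|F(\sigma_J)|>m/3$, except with exponentially small probability.
\end{itemize}
Property (i) follows directly from the independence of $I$. For (ii), we delete
the variables of $I$ along with their clauses and then put them back. The
$\mu$-probability of satisfying the formula retains at least a fraction $1-1/k$
of its value for each variable put back. In contrast, each variable whose value
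is forced contributes a factor of at most $p\le\emm^{-3/k}$. Assignments that
force most of $I$ therefore make up an exponentially small share of
$\mu(\Omega)$.

\section{Proof of Theorem~\ref{t:main}}\label{sec:proof}

Throughout this section, $d,k\ge3$, $|\beta^*|\le B$, and \eqref{eq:p} holds.
Call $\tau\in\{0,1\}^J$ \emph{feasible} if it extends to a satisfying assignment.
The first lemma gives property (i) and records the cost of the forced variables.

\begin{lemma}\label{l:cube}
Let $\tau$ be feasible. Under $\Pr_{\Phi,\beta^*}[\,\cdot\mid\sigma_J=\tau]$, the
variables in $F(\tau)$ are independent Bernoulli$(\theta)$. Moreover,
$\mu(\Omega\mid\sigma_J=\tau)\le p^{\,m-|F(\tau)|}$.
\end{lemma}

\begin{proof}
Each $v\in I\setminus F(\tau)$ lies in a clause that $\tau$ does not satisfy, and
$v$ is the only variable of $I$ in that clause. So $v$ has the same value in all
satisfying extensions of $\tau$. The variables in $F(\tau)$ occur only in clauses
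that $\tau$ satisfies, so their values are arbitrary. Thus, given
$\sigma_J=\tau$, the event $\Omega$ prescribes the values on $I\setminus F(\tau)$
and imposes nothing else. Both claims follow because $\mu$ is a product measure.
\end{proof}

\subsection{The counting argument}

Write $\var(c)$ for the set of variables of a clause $c$. For $S\subseteq[n]$,
let $E_S\subseteq\{0,1\}^n$ be the event that all clauses $c$ with
$\var(c)\subseteq S$ are satisfied. This event depends only on the variables in
$S$, it shrinks as $S$ grows, and $E_{[n]}=\Omega$.

\begin{lemma}\label{l:count}
For all $T\subseteq S\subseteq[n]$, we have
$\mu(E_S)\ge(1-1/k)^{|T|}\,\mu(E_{S\setminus T})$. In particular,
$\mu(\Omega)>0$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. There is nothing to prove if $T$ is empty, so pick
$v\in T$ and let $S'=S\setminus\{v\}$. An assignment in $E_{S'}\setminus E_S$
violates one of the at most $d$ clauses $c$ with $v\in\var(c)\subseteq S$, and it
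lies in $E_{S\setminus\var(c)}$. For a fixed $c$, these two events depend on
disjoint sets of variables. The first has probability at most $p^k$. Since
$S\setminus\var(c)$ is $S'$ with $k-1$ variables removed, by induction the second
has probability at most $(1-1/k)^{-(k-1)}\mu(E_{S'})\le\emm\,\mu(E_{S'})$. Hence,
by \eqref{eq:p},
\[
\mu(E_S)\ \ge\ (1-\emm dp^k)\,\mu(E_{S'})\ \ge\ (1-1/k)\,\mu(E_{S'}).
\]
Applying the induction hypothesis to $T\setminus\{v\}\subseteq S'$ completes the
step. The last assertion is the case $T=S=[n]$, since $\mu(E_\emptyset)=1$.
\end{proof}

Property (ii) follows by comparing the two lemmas.

\begin{lemma}\label{l:many}
$\Pr_{\Phi,\beta^*}\big[\,|F(\sigma_J)|\le m/3\,\big]\le\emm^{-m/(2k)}$.
\end{lemma}

\begin{proof}
We sum over the feasible $\tau$ with $|F(\tau)|\le m/3$. Each of them satisfies
all clauses inside $J$, so Lemma~\ref{l:cube} and then Lemma~\ref{l:count}, with
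$S=[n]$ and $T=I$, bound the probability as follows:
\[
\sum_\tau\frac{\mu(\sigma_J=\tau)\,\mu(\Omega\mid\sigma_J=\tau)}{\mu(\Omega)}
\ \le\ p^{2m/3}\,\frac{\mu(E_J)}{\mu(\Omega)}
\ \le\ \left(\frac{p^{2/3}}{1-1/k}\right)^{m}.
\]
Since $dk\ge9>\emm^2$, \eqref{eq:p} gives $p\le\emm^{-3/k}$. Also
$(1-1/k)^{-1}\le\emm^{1/(k-1)}\le\emm^{3/(2k)}$, because $k\ge3$. The ratio in
parentheses is therefore at most $\emm^{-2/k+3/(2k)}=\emm^{-1/(2k)}$.
\end{proof}

\subsection{Putting the pieces together}

We use Hoeffding's inequality~\cite{Hoe63} in the following form: for $s>0$, the
average of $N\ge1$ independent Bernoulli$(\theta)$ variables differs from
$\theta$ by more than $s$ with probability at most $2\emm^{-2Ns^2}$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The first part is Lemma~\ref{l:unique} in Appendix~\ref{sec:nonid}. For the
second part, we use the estimate of Definition~\ref{def:est}. Finding $I$ and
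$F(\sigma_J)$ only requires reading the clauses of each variable, which takes
time $O(dkn)$. It then remains to count and to evaluate one
logarithm.\footnote{It suffices to compute $\hat\beta_\sigma$ to within
$1/\sqrt n$. The gap between the constant $4\sqrt2$ obtained below and the
constant $6$ in the theorem absorbs this rounding.}

Let $0<s\le1$. By Lemma~\ref{l:cube}, Hoeffding's inequality applies
conditionally on $\sigma_J=\tau$ for each feasible $\tau$ with $|F(\tau)|>m/3$.
Lemma~\ref{l:many} bounds the probability of the other $\tau$. Using
$m\ge n/(dk)$, we get
\[
\Pr_{\Phi,\beta^*}\big[\,|\hat\theta_\sigma-\theta|>s\,\big]
\ \le\ 2\emm^{-2ms^2/3}+\emm^{-m/(2k)}
\ \le\ 3\emm^{-ns^2/(2dk^2)} .
\]
The final bound also holds for $s>1$, when the probability is zero. It equals
$\epsilon$ for $s=k\sqrt{2d\ln(3/\epsilon)/n}$.

The interval $[1-p,p]$ contains $\theta$, so moving $\hat\theta_\sigma$ to the
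nearest point of the interval does not increase its distance from $\theta$. On
this interval, the derivative of $\ln\frac{x}{1-x}$ is
$\frac1{x(1-x)}\le2+\emm^B+\emm^{-B}\le4\emm^B$. Hence, with probability at least
$1-\epsilon$,
\[
\big|\hat\beta_\sigma-\beta^*\big|\ \le\ 4\emm^B\,|\hat\theta_\sigma-\theta|
\ \le\ 4\sqrt2\,k\emm^B\sqrt{\frac{d\ln(3/\epsilon)}{n}} .\qedhere
\]
\end{proof}

\appendix

\section{Proof of non-identifiability}\label{sec:nonid}

As in~\cite{GKK24}, we exhibit a formula with a single satisfying assignment. The
distribution $\Pr_{\Phi,\beta}$ is then the same point mass for every $\beta$.

\begin{lemma}\label{l:unique}
If $d\ge2^{k+1}$ and $n\ge k$, then some formula $\Phi_{n,k,d}$ is satisfied by
the all-true assignment and by no other.
\end{lemma}

\begin{proof}
Split the first $k\lfloor n/k\rfloor$ variables into blocks of size $k$. If $k$
does not divide $n$, add one more block consisting of the last $k$ variables.
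Each of the $2^k$ possible clauses on a block forbids exactly one assignment of
that block. For every block, include the $2^k-1$ clauses that forbid an
assignment other than all-true. The blocks cover $[n]$, so the all-true
assignment is the only solution. Each variable lies in at most two blocks, and
hence in at most $2(2^k-1)\le d$ clauses.
\end{proof}

\end{document}
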